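# Exact Score Composition in Diffusion Models: Rigidity of Guidance and a Mechanism Beyond Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are guided and composed by combining their scores linearly. A combination is *exact* if it is again the score of a noised distribution, so that ordinary reverse diffusion samples from that distribution. Two sufficient conditions are known: the models act on orthogonal independent factors, or they differ by the mean of a Gaussian. We address the converse. For arbitrary data distributions, classifier-free guidance and score averaging are exact only for Gaussian mean shifts. We determine all weights with this rigidity, both for arbitrary and for bounded data. For the unit-weight composition of concepts, the known conditions are not exhaustive. We classify the exact compositions of two Gaussian concepts and find exactly one further mechanism, a phase rotation. We also prove that factorization is necessary for binary data, for bounded concepts on an empty background (up to shifts), and for conditionals of white noise. A case study gives any number of concepts that compose exactly but factorize in no feature space.

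## I. Introduction

A diffusion model represents a distribution by the scores of its noised versions, and it generates samples by reversing the noising process [1]. Since scores are vector fields, several trained models can be combined at inference time by a weighted sum. Classifier-free guidance extrapolates from an unconditional score past a conditional one [2]. Compositional generation adds the guidance terms of several concepts to a background score [3], [4].

At each noise level, such a sum is the score of a weighted product of the noised densities. Reverse diffusion is justified when these products are the noised versions of a single distribution. Multiplication and noising do not commute in general, so the basic question is when they do.

Most results on this question are negative examples. The mismatch was pointed out in [4], and its effect on guidance was worked out for simple distributions in [5], [6]. The residual in the Fokker–Planck equation is computed in [7], [8] and used there to correct the sampler. Score averaging is examined for centered Gaussians in [9], and [10] analyzes weighted compositions of centered Gaussians with commuting covariances. On the positive side, Bradley et al. [11] ask when linear composition works and prove exactness for *factorized conditionals*. They also remark that this condition is stronger than orthogonality of the score differences. Gaussians with a shared covariance are the other known exact case (see, e.g., [12]).

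We know of no result deciding whether these two mechanisms are the only ones, even for guidance with a single condition. We show that the answer depends on the weights. For guidance, only Gaussian shifts are exact, with no assumption on the data, and Theorem 1 finds all weights for which this holds. For the rule of [11] there is a third mechanism, and Theorem 2 shows that it completes the list for two Gaussian concepts. Theorem 3 proves a converse to [11] in three nonparametric settings. One natural case stays open: the rule of [11] on bounded, non-binary data with an arbitrary background.

## II. Background

**Noised laws and scores.** Let $g_t$ be the density of $N(0,tI)$ on $\mathbb R^d$. For a probability law $\mu$ and $t>0$, put $p_t=\mu*g_t$ and $\phi=\log p_t$. The *score* of $\mu$ is $s(x,t)=\nabla\phi(x,t)$, which is real analytic in $(x,t)$. Other isotropic Gaussian schedules reduce to this one by rescaling $x$ and reparametrizing $t$. With $H=\nabla^2\phi$, the heat equation gives

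$$\partial_t\phi=\tfrac12\big(\Delta\phi+|s|^2\big),\qquad \partial_tH=\tfrac12\Delta H+(s\cdot\nabla)H+H^2. \tag{1}$$

By Tweedie's formula, $x+t\,s(x,t)$ is the posterior mean of the clean sample. Hence the scores of two laws with bounded support differ by a function that is bounded in $x$.

**Composition rules.** Let $s_i$ be the score of $\mu_i$. A combination $\hat s=\sum_i a_is_i$ is *exact* if it equals the score of some law $\hat\mu$, the *composite*, for all $x$ and all $t$ in a nonempty open interval. By analyticity, the equality then holds for all $t>0$. Equivalently, $\hat p_t\propto\prod_ip_{i,t}^{a_i}$. The main instance is

$$\hat s=s_0+\sum_{i=1}^k\gamma_i(s_i-s_0), \tag{2}$$

with *background* $\mu_0$ and *concepts* $\mu_1,\dots,\mu_k$. For $k=1$ this is classifier-free guidance. When every $\gamma_i=1$, we call it the *unit rule*.

**Factorized conditionals.** The laws $\mu_0,\dots,\mu_k$ are *factorized* if $\mu_0$ is a product measure along an orthogonal decomposition $\mathbb R^d=V_0\oplus\dots\oplus V_k$, and each $\mu_i$, $i\ge1$, arises from $\mu_0$ by replacing the factor on $V_i$. The unit rule is then exact [11].

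The laws are *factorized in a feature space* if they become factorized after a diffeomorphism. In that case the ratios $d\mu_i/d\mu_0$, when they exist, depend on different blocks. They are therefore independent under $\mu_0$.

**Shift families.** The laws $\mu_i$ form a *shift family* if $\mu_i=N(m_i,\Sigma)\otimes\nu$ along some decomposition $V\oplus V^\perp$. Here $\Sigma\succeq0$ and the law $\nu$ do not depend on $i$.

**Analytic hypersurfaces.** We use the following standard facts [13]. On a convex domain in $\mathbb C^m$, an analytic hypersurface is the zero set of a *reduced* holomorphic function, whose gradient is nonzero at all regular points. Its singular points form a countable union of complex manifolds of dimension at most $m-2$. An analytic set has countably many irreducible components. Throughout, $u\cdot v=\sum_ju_jv_j$ is bilinear, and a vector $v$ is *null* if $v\cdot v=0$.

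**Supports of convolutions.** For nonzero compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports [14, Thm. 4.3.3]. Tempered distributions supported in translates of a closed convex pointed cone can also be convolved. On them, the Fourier–Laplace transform is injective and multiplicative [15].

## III. Exact Compositions

It is convenient to treat the composite as one more law, with weight $-1$.

**Score relations.** Let $w_1,\dots,w_n$ be nonzero reals. The laws $\mu_1,\dots,\mu_n$ satisfy the *score relation* with weights $w$ if

$$\sum_{i=1}^nw_is_i(x,t)=0\qquad\text{for all }x\in\mathbb R^d,\ t>0. \tag{3}$$

The weights are *one-sided* if one of them differs in sign from all the others. They are *resonant* if a nonempty proper subset of them sums to zero.

The following example is a relation of neither known type. For a complex number $\omega$ with $|\omega|=1$, let

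$$\Gamma(\omega)=\begin{pmatrix}\operatorname{Re}\omega&\operatorname{Im}\omega\\ \operatorname{Im}\omega&-\operatorname{Re}\omega\end{pmatrix},\qquad \mu_\omega=N\big(0,I+\tfrac12\Gamma(\omega)\big).$$

Since $\Gamma(\omega)^2=I$, the score of $\mu_\omega$ is

$$s_\omega(x,t)=-\frac{(1+t)x-\frac12\Gamma(\omega)x}{(1+t)^2-\frac14}, \tag{4}$$

which is affine in $\omega$. Thus the unit rule with background $\omega=1$ and concepts $\omega=\pm\mathrm i$ is exact, with composite $\omega=-1$.

**Complex zeros of noised densities.** We study (3) through the poles of the scores in $\mathbb C^d$. The next two lemmas show that the zeros of a noised density are simple at almost every noise level.

**Lemma 1.** *Let $N\subset\mathbb C^d$ be a nonempty analytic hypersurface whose normal is null at every regular point. Then $N$ contains a real point.*

*Proof.* The hypothesis cannot hold for $d=1$, so let $d\ge2$. Let $\rho$ be a reduced defining function of $N$.

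First, $N$ contains the line $z+\mathbb C\nabla\rho(z)$ through each regular point $z$. To see this, permute the coordinates and write $N$ locally as a graph $z_d=f(z')$. The hypothesis reads $\nabla f\cdot\nabla f=-1$, so $\nabla^2f\,\nabla f=0$. Hence $\nabla f$ is constant along its own integral curves. These lift to line segments in $N$ with the normal direction $(\nabla f,-1)$. By the identity theorem, $\rho$ vanishes on the whole line.

Next, take $a\notin N$ and a point $z\in N$ nearest to $a$. Put $v=z-a$ and $\ell(u)=\bar v\cdot u$. Let $\rho_m$ be the lowest nonzero homogeneous term of $\rho(z+\cdot)$, of degree $m\ge1$.

Suppose that $\rho_m(u)=0$ and $\ell(u)\ne0$, and scale $u$ so that $\ell(u)=-1$. Apply Hurwitz's theorem to $\varepsilon^{-m}\rho(z+\varepsilon\,\cdot)\to\rho_m$, on a complex line through $u$ where $\rho_m\not\equiv0$. It gives points $z+\varepsilon(u+o(1))\in N$. Their squared distance from $a$ is $|v|^2-2\varepsilon+o(\varepsilon)$, a contradiction. So $\rho_m$ vanishes only where $\ell$ does, which forces $\rho_m=c\,\ell^m$.

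Consequently $\nabla\partial^\beta\rho(z)$ is a nonzero multiple of $\bar v$ for some multi-index with $|\beta|=m-1$. If $z$ is singular, then $a$ lies in the image of $N_{\rm sing}\times\mathbb C$ under one of the countably many smooth maps

$$(z,\zeta)\mapsto z+\zeta\,\overline{\nabla\partial^\beta\rho(z)}.$$

The domain has real dimension at most $2d-2$, so these images have measure zero.

For almost every $a$, therefore, $z$ is regular with normal $\bar v$. By the first step, $N$ contains $z+\bar v=a+2\operatorname{Re}v$. Let $a\to0$ through such points. The vectors $v$ stay bounded and $N$ is closed, so a subsequence converges to a real point of $N$. ∎

**Lemma 2.** *For every law $\mu$ and $t>0$, the density $p_t$ extends to an entire function of order at most two. For all but countably many $t$, it vanishes to order one along each irreducible component of its zero set.*

*Proof.* The function

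$$p(z,t)=(2\pi t)^{-d/2}\int e^{-(z-y)\cdot(z-y)/2t}\,\mu(dy)$$

is holomorphic on $\mathbb C^d\times\{\operatorname{Re}t>0\}$ and solves $2\partial_tp=\Delta p$. For real $t$, its modulus is at most $(2\pi t)^{-d/2}e^{|\operatorname{Im}z|^2/2t}$. This gives the order bound.

Let $\rho$ be a reduced defining function of $\{p=0\}$, and let $\Xi=\{\rho=0,\ \nabla_z\rho=0\}$. On a $d$-dimensional component of $\Xi$, the variable $t$ would be constant, so $p(\cdot,t)$ would vanish identically. This is impossible because $\int_{\mathbb R^d}p(x,t)\,dx=1$. Hence $\dim\Xi\le d-1$. A time slice of $\Xi$ of dimension $d-1$ contains a whole component of $\Xi$, so there are only countably many such slices.

Fix any other real $t$, and let $N$ be a component of $\{p_t=0\}$ with multiplicity $m$. On a dense subset of $N$ we have $\nabla_z\rho\neq0$. Near such a point, $p=\rho^mu$ with $u$ holomorphic and nonzero. If $m\ge2$, then

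$$0=\Delta p-2\partial_tp=m(m-1)\,u\,\rho^{m-2}\,\nabla_z\rho\cdot\nabla_z\rho+O(\rho^{m-1}).$$

So the normal of $N$ is null on a dense set, and by continuity at every regular point. Lemma 1 then gives a real zero of $p_t$, although $p_t>0$ on $\mathbb R^d$. Thus $m=1$. ∎

Our first theorem identifies the weights that allow nothing but shifts.

**Theorem 1.** *Let arbitrary laws $\mu_1,\dots,\mu_n$ satisfy (3). Then:*

1) *$\sum_iw_i=0$.*
2) *If $w$ is not resonant, each $\log(p_{i,t}/p_{j,t})$ is a polynomial in $x$ of degree at most two.*
3) *Suppose that $w$ is one-sided, or that $w$ is not resonant and at most one law has unbounded support. Then the laws form a shift family with $\sum_iw_im_i=0$. Conversely, every such family satisfies (3) when $\sum_iw_i=0$.*
4) *Both hypotheses in 3) are sharp. Any zero-sum $w$ that is not one-sided admits a relation among Gaussians on $\mathbb R^2$ that are not a shift family. Any resonant zero-sum $w$ admits a relation among bounded laws that are not a shift family.*

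*Proof.* 1) As $t\to\infty$, the function $t^{d/2}p_{i,t}(\sqrt t\,x)=\int g_1(x-y/\sqrt t)\,\mu_i(dy)$ converges to $g_1(x)$, together with its gradient. So $\sqrt t\,s_i(\sqrt t\,x,t)\to-x$, and (3) gives the claim.

2) Fix a $t$ at which Lemma 2 applies to all $n$ laws. Relation (3) extends to the meromorphic identity $\sum_iw_i\nabla p_{i,t}/p_{i,t}=0$ on $\mathbb C^d$. Let $N=\{\rho=0\}$ be a component of the zero set of $\prod_ip_{i,t}$, with $\rho$ reduced. Let $T$ be the nonempty set of indices $i$ for which $p_{i,t}$ vanishes on $N$.

Since the zeros are simple, the polar part of the identity at a generic point of $N$ is $(\sum_{i\in T}w_i)\nabla\rho/\rho$. Hence $\sum_{i\in T}w_i=0$, and non-resonance forces $T=\{1,\dots,n\}$.

All the $p_{i,t}$ thus have the same zeros with the same multiplicities. By Hadamard's factorization theorem, on each complexified real line their ratios are exponentials of polynomials of degree at most two. The third derivatives of $\log(p_{i,t}/p_{j,t})$ therefore vanish. Continuity covers the remaining $t$.

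3) One-sided zero-sum weights are not resonant. Indeed, a proper zero-sum subset has a zero-sum complement, and one of the two contains weights of a single sign. So in both cases the differences $s_i-s_1$ are affine in $x$, by 2).

These differences are also bounded in $x$. In the second case this follows from Tweedie's formula, with (3) and 1) covering the one law that may be unbounded. In the first case, let $w_1$ have the exceptional sign. By (3), $\sum_iw_i\phi_i=c(t)$ does not depend on $x$. Using 1), (3) and (1),

$$\sum_{i\ge2}w_i|s_i-s_1|^2=\sum_iw_i|s_i|^2=2c'(t).$$

This is the residual that appears in [7], [8]. All terms on the left have one sign, so each is bounded.

It follows that $\phi_i-\phi_1=b_i(t)\cdot x+c_i(t)$. Let $H=\nabla^2\phi_1$. Subtracting the equations (1) for $\phi_i$ and $\phi_1$ and taking gradients gives $Hb_i=b_i'$. We claim that

$$(j+1)\,H\,b_i^{(j)}=b_i^{(j+1)}\qquad\text{for all }j\ge0. \tag{5}$$

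If (5) holds for $j$, then $Hb_i^{(j)}$ is constant in $x$, so (1) gives $(\partial_tH)b_i^{(j)}=H^2b_i^{(j)}$. Differentiating (5) in $t$ now yields $Hb_i^{(j+1)}+(j+1)Hb_i^{(j+1)}=b_i^{(j+2)}$, which is (5) for $j+1$.

Fix $t$, and let $V$ be the span of all the vectors $b_i^{(j)}(t)$. By (5), the symmetric matrix $H(x,t)$ preserves $V$, and its restriction to $V$ does not depend on $x$. So $p_{1,t}$ is the product of a Gaussian density on $V$ and a density on $V^\perp$. Since $b_i(t)\in V$, each $p_{i,t}$ differs from $p_{1,t}$ only in the Gaussian mean. Dividing characteristic functions by that of $g_t$ shows that the $\mu_i$ form a shift family.

In a shift family, $s_i-s_1=(\Sigma+tI)^{-1}(m_i-m_1)$. For zero-sum weights, (3) is therefore equivalent to $\sum_iw_im_i=0$.

4) If $w$ has two weights of each sign, then $|w_i|<\sum_{j\ne i}|w_j|$ for every $i$. Hence a nondegenerate planar polygon with side lengths $|w_i|$ exists. Write its sides as $w_i\omega_i$ with $|\omega_i|=1$. By (4), the laws $\mu_{\omega_i}$ satisfy (3), and their covariances are not all equal.

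If a nonempty proper subset $T$ has zero sum, take $\mu_i=\delta_0$ for $i\in T$ and the uniform law on the unit ball otherwise. ∎

Guidance with $\gamma\notin\{0,1\}$ has the one-sided weights $(1-\gamma,\gamma,-1)$. It is therefore exact if and only if the conditional and unconditional laws form a shift family. The same criterion holds for every average of scores with positive coefficients.

Rule (2) is not resonant when all $\gamma_i>1$. On bounded data it is then exact only if the concepts are translates of the background, in directions orthogonal to its affine hull. This conclusion also holds for time-dependent scales, since the proof that $s_i-s_1$ is constant in $x$ treats each noise level separately.

**Phase rotations.** The unit rule with $k\ge2$ is resonant, and we now turn to it. Consider covariances $\Sigma_0,\Sigma_1,\Sigma_2$ and a subspace invariant under all three. We call the subspace a *phase block* if it carries a linear map $J$ with $J^\top=-J$ and $J^2=-I$ such that, on this subspace and for some angle $\alpha$,

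$$\Sigma_1=e^{\alpha J}\,\Sigma_0\,e^{-\alpha J},\qquad \Sigma_2=J\,\Sigma_1J^\top.$$

If $J$ is read as multiplication by $\mathrm i$, the two concepts multiply a background sample by $e^{\mathrm i\alpha}$ and by $\mathrm ie^{\mathrm i\alpha}$.

**Theorem 2.** *Let $\mu_i=N(m_i,\Sigma_i)$ with $\Sigma_i\succeq0$, for $i=0,1,2$. Write $R_i=(\Sigma_i+tI)^{-1}$.*

1) *For zero means, $s_1+s_2-s_0$ is exact if and only if $\mathbb R^d$ is an orthogonal sum of common invariant subspaces, each of which satisfies $\Sigma_1=\Sigma_0$, satisfies $\Sigma_2=\Sigma_0$, or is a phase block. The composite is then Gaussian with covariance $\Sigma_3=\Sigma_1+\Sigma_2-\Sigma_0$.*
2) *For general means, the rule is exact if and only if the condition in 1) holds and $R_1m_1+R_2m_2-R_0m_0=R_3(m_1+m_2-m_0)$ for all $t>0$.*

*Proof.* 1) The combination is affine in $x$, so any composite is a Gaussian $N(m_3,\Sigma_3)$. Exactness thus means that some $\Sigma_3\succeq0$ satisfies

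$$R_0+R_3=R_1+R_2\qquad\text{for all }t>0. \tag{6}$$

Assume (6). Expanding at $t=\infty$ gives $\Sigma_0+\Sigma_3=\Sigma_1+\Sigma_2=:2M$. Write

$$\Sigma_0=M+X,\quad\Sigma_3=M-X,\quad\Sigma_1=M+Y,\quad\Sigma_2=M-Y,$$

and let $M_t=M+tI$. From $R_0+R_3=2R_0M_tR_3$ we obtain

$$2(R_0+R_3)^{-1}=M_t-XM_t^{-1}X,$$

and likewise for $R_1+R_2$ and $Y$. Hence $XM_t^{-1}X=YM_t^{-1}Y$ for all $t$.

Comparing residues in $t$ gives $XPX=YPY$ for every spectral projector $P$ of $M$. So $|PXv|=|PYv|$ for all $v$, and the map $PXv\mapsto PYv$ extends to an isometry of that eigenspace. Together, these isometries form an orthogonal matrix $Q$ with $QM=MQ$ and $Y=QX$.

Since $Y$ is symmetric, $QX=XQ^\top$, and therefore also $Q^\top X=XQ$. Thus $Q+Q^\top$ commutes with $M$, $X$ and $Y$. We decompose $\mathbb R^d$ into its eigenspaces.

For the eigenvalue $2$ we have $Q=I$, so $\Sigma_1=\Sigma_0$. For the eigenvalue $-2$ we have $Q=-I$, so $\Sigma_2=\Sigma_0$. For an eigenvalue $2\cos2\alpha$ with $0<\alpha<\pi/2$, put

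$$J=\frac{Q-Q^\top}{2\sin2\alpha}.$$

Then $J^\top=-J$, $J^2=-I$ and $Q=e^{2\alpha J}$. Moreover, $J$ commutes with $M$ and anticommutes with $X$ and $Y$. Consequently

$$e^{\alpha J}\Sigma_0e^{-\alpha J}=M+QX=\Sigma_1,\qquad J\Sigma_1J^\top=M-Y=\Sigma_2,$$

so the eigenspace is a phase block.

Conversely, (6) is immediate on the first two types of subspace. On a phase block, take $\Sigma_3=J\Sigma_0J^\top$. The matrix $R_0+R_3=R_0+JR_0J^\top$ commutes with $J$. It therefore equals its conjugate by $e^{\alpha J}$, which is $R_1+R_2$.

2) The linear parts of the scores give (6), and the constant parts give $R_1m_1+R_2m_2-R_0m_0=R_3m_3$. Multiplying by $t$ and letting $t\to\infty$ shows that $m_3=m_1+m_2-m_0$. ∎

The example in (4) is a single phase block with $\alpha=\pi/4$. On the phase blocks constructed above, $YX-XY=2\sin(2\alpha)JX^2$. Commuting covariances therefore force $X=Y=0$ there, so the mechanism cannot appear in the commuting setting of [10].

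**Necessity of factorization.** The next theorem gives three settings in which no further mechanism exists. The first includes one-hot encodings of categorical data. The second idealizes the empty scenes used in [11]. The third covers conditioning white noise on arbitrary labels of positive probability.

**Theorem 3.** *Consider the unit rule with $k\ge2$ concepts.*

1) *Let $\mu_0,\dots,\mu_k$ be supported on $\{0,1\}^d$. The rule is exact with a composite on $\{0,1\}^d$ if and only if the laws are factorized along a partition of the coordinates.*
2) *Let $\mu_0=\delta_0$, and let each concept have bounded support, mean $m_i$ and covariance $C_i$. The rule is exact if and only if $C_iC_j=0$ for all $i\ne j$ and $C_i\sum_{j\ne i}m_j=0$ for all $i$. In that case $\mu_0$ and the centered concepts are factorized.*
3) *Let $\mu_0=N(0,\sigma^2I)$ with $\sigma>0$, and let $\mu_i=F_i\,\mu_0$ with each $F_i$ bounded. The rule is exact if and only if the laws are factorized.*

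*Proof.* Sufficiency in 1) and 3) is the result of [11].

1) For a law on the cube, let $G(z)=\mathbb E\prod_jz_j^{X_j}$. Then $p_t(x)=g_t(x)G(z)$ with $z_j=e^{(x_j-1/2)/t}$. Since $G(\mathbf 1)=1$, exactness gives the polynomial identity

$$\hat G\,G_0^{k-1}=G_1\cdots G_k.$$

Each generating polynomial has degree at most one in every variable. Its irreducible factors therefore occur once and involve disjoint variables. Normalize them to equal $1$ at $\mathbf 1$. Setting the other variables to $1$ shows that each factor generates a marginal law.

Now count the occurrences of a factor on both sides. If it divides $G_0$, then either it divides all the polynomials, or it is missing from $\hat G$ and from exactly one $G_i$. Otherwise it divides $\hat G$ and exactly one $G_i$. Grouping factors accordingly,

$$G_0=E\prod_jA_j,\qquad G_i=E\,B_i\prod_{j\ne i}A_j,\qquad \hat G=E\prod_jB_j.$$

For $i\neq j$, each of $EA_i$, $EB_i$, $A_iA_j$, $B_iA_j$ and $B_iB_j$ divides one of these polynomials. Hence $E,A_1B_1,\dots,A_kB_k$ involve disjoint sets of variables. Assigning the unused coordinates to the block of $E$ gives the partition.

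2) Take independent $X_i\sim\mu_i$, and put $S=\sum_iX_i$ and $W=\sum_{i<j}X_i\cdot X_j$. With $\theta=x/t$ and $r=1/t$, exactness reads

$$\mathbb E\,e^{\theta\cdot S-r|S|^2/2+rW}=c(r)\int e^{\theta\cdot y-r|y|^2/2}\,\hat\mu(dy)$$

for some $c(r)>0$. If $W$ is constant, this holds with $\hat\mu$ the law of $S$.

Conversely, uniqueness of Laplace transforms gives $\mathbb E[e^{rW}\mathbf 1_{S\in B}]=c(r)\hat\mu(B)$ for all Borel sets $B$. Taking $B=\mathbb R^d$ gives $c(r)=\mathbb Ee^{rW}$, and letting $r\to0$ shows that $\hat\mu$ is the law of $S$. Since $W$ is bounded, it is independent of $S$.

For almost every direction $e$, the functional $x\mapsto e\cdot x$ has a unique maximizer $x_i$ on the support of each $\mu_i$. The event $e\cdot S>\sum_ie\cdot x_i-\varepsilon$ has positive probability, and conditioning on it does not change the law of $W$. As $\varepsilon\to0$, this event forces $X_i\to x_i$ for every $i$. So $W$ is constant.

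Finally, with $b_i=\sum_{j\ne i}m_j$,

$$\operatorname{Var}W=\sum_{i<j}\operatorname{tr}(C_iC_j)+\sum_ib_i^\top C_ib_i.$$

All terms are nonnegative, so the variance vanishes exactly under the stated conditions. The centered concepts are supported on the ranges of the $C_i$, which are then orthogonal.

3) Replace every law by its noised version at a fixed level. This preserves the hypotheses, and characteristic functions show that it does not affect factorization. Now $\hat F=d\hat\mu/d\mu_0\propto\prod_iF_i$ is bounded too. Rescale so that $\sigma=1$.

Let $u_i(\cdot,\tau)=F_i*g_\tau$, and define $\hat u$ likewise. The Gaussian posterior formula gives $p_{i,t}(x)/p_{0,t}(x)=u_i\big(\tfrac x{1+t},\tfrac t{1+t}\big)$. Eliminating the normalizing constant, we obtain for $0<\tau<1$

$$\hat u(x,\tau)\prod_iu_i(0,\tau)=\hat u(0,\tau)\prod_iu_i(x,\tau). \tag{7}$$

Let $K_i$ be the support of the Fourier transform of $F_i$. It is nonempty and closed, and it is symmetric because $F_i$ is real. Push this transform, divided by $(2\pi)^d$, forward under the maps

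$$\xi\mapsto(\xi,|\xi|^2/2)\qquad\text{and}\qquad\xi\mapsto(0,|\xi|^2/2).$$

This gives tempered distributions $T_i$ and $T_i^0$ in the variables $(\xi,\lambda)$, supported in $\{\lambda\ge|\xi|-\frac12\}$. Pairing them with $e^{\mathrm i\xi\cdot x-\tau\lambda}$ yields $u_i(x,\tau)$ and $u_i(0,\tau)$, respectively. With the same notation for $\hat F$, (7) becomes

$$\hat T*T_1^0*\dots*T_k^0=\hat T^0*T_1*\dots*T_k. \tag{8}$$

Fix $y\in\mathbb R^d$. The functional $y\cdot\xi-\lambda$ has compact superlevel sets on the support of each factor in (8). Its maximum over the support is additive under convolution. To see this, split each factor into a compactly supported part with the same maximum and a remainder on which the functional is at least $1$ below that maximum. The theorem of supports applies to the compact parts, and no term containing a remainder reaches the sum of the maxima.

For $T_i$, the maximum is

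$$h_i(y)=\max_{\xi\in K_i}\big(y\cdot\xi-\tfrac12|\xi|^2\big).$$

For $T_i^0$ it is zero. Otherwise the support would avoid $\lambda=0$ and $u_i(0,\tau)$ would decay exponentially, whereas $F_i\ge0$ gives $u_i(0,\tau)\ge c\,\tau^{-d/2}$ for $\tau\ge1$. Thus (8) yields $\hat h=\sum_ih_i$.

Each $h_i$ is convex and even. Almost everywhere, $v_i=\nabla h_i(y)$ is the point of $K_i$ nearest to $y$. It has at most linear growth and satisfies $h_i=y\cdot v_i-\frac12|v_i|^2$. The same holds for $\hat h$, so $|\sum_iv_i|^2=\sum_i|v_i|^2$, that is,

$$\sum_{i<j}v_i\cdot v_j=0\quad\text{almost everywhere}. \tag{9}$$

We conclude with the covariance argument for convex functions of Hu [16] and Hargé [17]. Let $B$ be a standard Brownian motion and $H_{i,r}=\nabla^2(h_i*g_{1-r})\succeq0$. Since $v_i$ is odd, Itô's isometry gives

$$\mathbb E\big[v_i(B_1)\cdot v_j(B_1)\big]=\int_0^1\mathbb E\operatorname{tr}\big(H_{i,r}(B_r)H_{j,r}(B_r)\big)\,dr.$$

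The traces are nonnegative and continuous in space and time, so by (9) they vanish identically for $i\ne j$. Hence the ranges $V_i$ of the matrices $H_{i,1/2}(0)$ are pairwise orthogonal.

If $e\perp V_i$, the nonnegative measure $\partial_e^2h_i$ has zero Gaussian integral, so it vanishes. As $\nabla^2h_i\succeq0$, this gives $\nabla\partial_eh_i=0$. Thus $e\cdot v_i$ is constant, and it is zero by oddness. So $v_i\in V_i$ almost everywhere. Since $|v_i(y)-\xi|\le2|y-\xi|$ for $\xi\in K_i$, we get $K_i\subset V_i$.

Integrating $F_i$ against a test function on $V_i$ now gives a bounded function on $V_i^\perp$ whose Fourier transform is supported at the origin. Such a function is constant. Hence $F_i$ depends only on the $V_i$-component, and the laws are factorized. ∎

## IV. Exact Composition of Entangled Labels

As a case study, we take the setting of [3], where the background is the unconditional data law and the concepts are its conditionals. Let $k\ge2$, and let $\Gamma_1,\dots,\Gamma_k$ be real symmetric matrices with

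$$\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I.$$

The usual tensor products of $\Gamma(1)$, $\Gamma(\mathrm i)$ and $I_2$ give such a Clifford system in dimension $d=2^{k-1}$. Draw labels $\epsilon$ uniformly from $\{\pm1\}^k$, and then draw

$$X\mid\epsilon\ \sim\ N\Big(0,\ I+\beta\sum_j\epsilon_j\Gamma_j\Big),\qquad 0<\beta<k^{-1/2}.$$

Let $\mu_0$ be the law of $X$, and let $\mu_i$ be its law given $\epsilon_i=1$.

The matrix $\sum_j\epsilon_j\Gamma_j$ has trace zero and square $kI$. Put $D_t=(1+t)^2-k\beta^2$, $\eta_t=\beta/(2D_t)$ and $q_j(x)=x^\top\Gamma_jx$. Then

$$p_t(x\mid\epsilon)=(2\pi)^{-d/2}D_t^{-d/4}\,e^{-(1+t)|x|^2/(2D_t)}\prod_je^{\eta_t\epsilon_jq_j(x)}.$$

Averaging over labels gives $p_{i,t}/p_{0,t}=1+\tanh(\eta_tq_i)$. For every set $A$ of concepts, it also gives

$$p_{0,t}\prod_{i\in A}\frac{p_{i,t}}{p_{0,t}}=p_t(\,\cdot\mid\epsilon_i=1\text{ for all }i\in A).$$

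So the unit rule is exact for every subset of concepts, and its composite is the true conditional law.

Neither known mechanism explains this. All the laws are symmetric about the origin, so no shift is involved. Suppose that they were factorized in a feature space. Then the ratios $1+\tanh(\eta_0q_i)$, and hence the $q_i$, would be independent under $\mu_0$. Dividing the density by $\prod_j\cosh(\eta_0q_j)$ and renormalizing preserves this independence and leaves an isotropic Gaussian. By the Craig–Sakamoto theorem [18], the forms $q_1$ and $q_2$ are independent under that law only if $\Gamma_1\Gamma_2=0$. This is impossible, since both matrices are invertible.

The likelihood ratios here are bounded by $2$, so the assumption on the background in Theorem 3(3) cannot be dropped. The choice of weights matters as well. On the same model, the plain sum $s_1+\dots+s_k$ is not exact, by Theorem 1(1). Rule (2) with all $\gamma_i>1$ is not exact either, by Theorem 1(2), because $\log(1+\tanh(\eta_tq_i))$ is not a quadratic polynomial.

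## V. Conclusions

We characterized the distributions for which classifier-free guidance and score averaging follow a true diffusion, and we found all weights that share their rigidity. For the unit rule, factorization and Gaussian shifts are not the only sources of exactness. Phase rotations complete the list for two Gaussian concepts, and a related construction composes any number of labels that factorize in no feature space. In three nonparametric settings, factorization remains necessary up to shifts.

Two questions remain. Our non-factorized examples have Gaussian tails, and we do not know whether factorization up to shifts is necessary for the unit rule on all bounded data. Our results also concern exact identities along the noise path, and quantitative versions would be needed to bound the output error of an inexact sampler.
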